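# OPTIMAL NOISE TOLERANCE FROM WEIGHTED COMMITTEES OF EARLY PREDICTORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

An early predictor guesses the label of almost any instance, with a small advantage $\alpha$, from $k$ correctly labeled examples. Fine, Gilad-Bachrach, Shamir and Tishby showed that a majority vote of such predictors is a strong learner, and that it withstands classification noise under a symmetry assumption. We remove that assumption and obtain optimal costs. At noise rate $\eta<1/2$, every early predictor yields a learner with accuracy $\epsilon$ and confidence $\delta$ that uses
$$O\left(\frac{k\,(1+\eta\min\{k,1/\epsilon\})}{\alpha^2(1-2\eta)^2}\log\frac1{\epsilon\delta}\right)$$
examples. For $\alpha\le1/\sqrt k$ its running time is $(1-\eta)^{-k}$ times a polynomial. At fixed accuracy and confidence, an example built from linear separators shows that the sample size is optimal up to a constant. The factor $(1-\eta)^{-k}$ is necessary for every black-box learner. The method also handles Massart noise.

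## 1 Introduction

Fine, Gilad-Bachrach, Shamir and Tishby [11] asked what can be learned from a predictor that sees only $k=O(\log d)$ examples, where $d$ is the VC dimension. Their main theorem says that if the predictor has advantage $\alpha$ on all but an $\epsilon/4$ fraction of the instances, then a majority vote learns from
$$O\left(\frac{k}{\alpha^2}\log\frac{d}{\epsilon\delta\alpha^2}\right)$$
clean examples, with $d$ now the VC dimension of the class of predictors. The factor $d/\alpha^2$ inside the logarithm can be removed by a standard averaging argument, which Balcan and Blum [3] used for similarity functions. The difficulty lies in the use for which the theorem was designed, namely learning with noise.

We work with random classification noise [1]. Instances are drawn independently from a distribution $\mathcal D$, and each label is flipped independently with probability $\eta<1/2$. This coincides with the persistent noise of [11] whenever instances do not repeat, for example when $\mathcal D$ has no atoms. Throughout, $\rho=1-2\eta$.

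The noise analysis in [11] is carried out for a symmetric predictor with $k=1$. For larger $k$ it rests on the remark that a sample is clean with probability $(1-\eta)^k$, so the number of examples is exponential in $k$. Without symmetry the plain vote can fail. Let the targets be the two constant functions, and let the expected prediction from an example $(z,y)$ be $(y+1)/2-\alpha$, with $\alpha\le 1/2$. The advantage is at least $\alpha$, yet for the target $-1$ the expected noisy vote is $\eta-\alpha$.

Later work offers three ways around this failure.

- The clean vote is a $k$-wise statistical query, a notion introduced by Blum, Kalai and Wasserman [4]. The closest result to ours is due to Feldman and Ghazi [10]. For a known $\mathcal D$ they answer such a query by $\tilde O(2^kk^3/\alpha^3)$ adaptive ordinary queries of tolerance $\alpha/(6k)$. Kearns' simulation [14] spends order $k^2/(\alpha\rho)^2$ examples on even a single one of these.
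- The unbiased correction of Natarajan et al. [16] can be applied to all $k$ labels. The resulting estimator has range $\rho^{-k}$. For $k=\log d$ and $\rho=o(1)$ this is not polynomial in $d$.
- The clean vote is a linear separator over the labeled $k$-tuples, with Euclidean margin $\alpha2^{-k/2}$. The best efficient learners for noisy separators of margin $\gamma$ reach excess error $\epsilon$ from $\tilde O(1/(\gamma\epsilon)^2)$ examples [8, 9]. This route loses the logarithmic dependence on $1/\epsilon$ that the clean vote enjoys.

### 1.1 Summary of Results

Let $c:X\to\{-1,1\}$ be the target, and write $\mathrm{err}(h)=\Pr_{x\sim\mathcal D}[h(x)\ne c(x)]$. A predictor is a function $P:(X\times\{-1,1\})^k\times X\to[-1,1]$. A randomized predictor is covered by attaching a random seed to each example. The *clean vote* is $f(x)=E_S[P(S,x)]$, where $S$ consists of $k$ independent, correctly labeled examples.

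**Definition 1** *$P$ is $(\alpha,\epsilon)$-early for $(\mathcal D,c)$ if $c(x)f(x)\ge0$ almost surely and $\Pr_x[c(x)f(x)<\alpha]\le\epsilon/4$.*

A binary early predictor in the sense of [11, Definition 1] is $(\alpha_{\epsilon/4},\epsilon)$-early for every $\epsilon$. Indeed, that definition gives $\Pr[cf\le\alpha_\delta]<\delta$ with $\alpha_\delta>0$ for all $\delta>0$. So our $\alpha$ is the parameter that appears in their main theorem.

Our learners are given $k,\alpha,\epsilon,\delta,\eta$ and black-box access to $P$. They know neither $\mathcal D$ nor the concept class. We assume $\alpha\in(0,1]$ and $\epsilon,\delta\in(0,1/2]$, and we count an arithmetic operation or a call to $P$ as one step.

**Theorem 1** *Let $P$ be $(\alpha,\epsilon)$-early. Under classification noise of rate $\eta$, there is a learner that outputs $h$ with $\mathrm{err}(h)\le\epsilon$, with probability at least $1-\delta$, from*
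$$O\left(\frac{k\,(1+\eta\min\{k,1/\epsilon\})}{\alpha^2\rho^2}\log\frac1{\epsilon\delta}\right)\tag{1}$$
*examples. Training, and each evaluation of $h$, take $(1-\eta)^{-(1+\alpha^2)k}\,\mathrm{poly}(k,\frac1\alpha,\frac1\rho,\log\frac1{\epsilon\delta})$ steps.*

For $\eta\le\min\{1/k,1/4\}$, bound (1) equals the noise-free bound up to a constant. For $k=O(\log d)$ the learner is polynomial in all parameters, including $1/\rho$. In fact $k=O(\eta^{-1}\log d)$ is allowed. If $\alpha\le1/\sqrt k$, as is the case for logarithmic $k$ and inverse polynomial $\alpha$, the exponential factor is at most $2(1-\eta)^{-k}$.

Under *Massart noise* the label of $x$ is flipped with an unknown probability $\eta(x)\le\eta$. Here we obtain the guarantee that is customary for efficient learners [8, 9].

**Theorem 2** *Let $P$ be $(\alpha,\epsilon)$-early. Under Massart noise, $O(\frac k{\alpha^2\epsilon^2}\log\frac1{\epsilon\delta})$ examples and $(1-\eta)^{-(1+\alpha^2)k}\mathrm{poly}(k,\frac1\alpha,\frac1\epsilon,\log\frac1\delta)$ steps suffice to find, with probability at least $1-\delta$, a hypothesis with $\Pr_{(x,y)}[h(x)\ne y]\le\eta+\epsilon$.*

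Both costs in Theorem 1 have lower bounds.

**Theorem 3** *There is a constant $a>0$ such that for all $k\ge1$ and $\eta<1/2$:*

*(i) For $\epsilon\le1/16$ and $\alpha\le a\epsilon$ there are a distribution, a class, and a predictor that is $(\alpha,\epsilon)$-early for every target in the class, such that reaching error $\epsilon$ with probability $1/2$ requires $a\epsilon^2k/(\alpha\rho)^2$ examples.*

*(ii) Let $\alpha\le1/2$ and $\epsilon,\delta\le1/8$. Suppose a black-box learner succeeds for every $(\alpha,\epsilon)$-early predictor, with a sample size bounded by any function of the parameters. Then training and one evaluation together make at least $\frac14(1-\eta)^{-k}$ calls to $P$ in the worst case.*

**Corollary 1** *Fix $\epsilon\le1/16$ and $\delta\le1/8$, and let $\alpha\le\min\{a\epsilon,1/\sqrt k\}$. The sample complexity of learning from early predictors is $\Theta(k/(\alpha\rho)^2)$. One learner attains it together with the optimal exponential factor $(1-\eta)^{-k}$ in the number of calls.*

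The proof of Theorem 1 has two phases. In the first, we draw a large committee from a small pool of noisy examples. Its clean members vote well, and we learn weights that compete with them. Each hypothesis makes the clean members easier to recognize, so we repeat with a sharper prior until the error is $1/k$. In the second phase we reweight a noisy pool until it imitates a clean one, and so recover the clean vote itself. This phase involves exponentially many constraints, but the hypothesis from the first phase lets us relax almost all of them.

Several ingredients are borrowed. The weight update is a second-order multiplicative rule [7] in the tradition of Winnow [15], with the label correction of [5, 16]. Its Massart version uses the multiplier of [8]; see also [9]. Restarting around the current hypothesis is a form of localization [2, 6]. Replacing a $k$-wise query by unary tests through a hybrid argument comes from [4, 10], and fitting a model that passes given tests comes from [17]. What is new is the use of a rough hypothesis to discount committee members and tests, and the bounds that follow from it.

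## 2 Weighted Committees of Early Predictors

Besides Hoeffding's inequality for sums, we use three standard estimates.

- **(H)** Let $U$ be the average of a $[-1,1]$-valued function over all ordered $k$-tuples of distinct members of an i.i.d. sample of size $n$. Then $\Pr[|U-EU|\ge t]\le2\exp(-\lfloor n/k\rfloor t^2/2)$ [13].
- **(B)** For $0<a\le1$, a binomial variable of mean $\mu$ exceeds $(1+a)\mu+2t/a$ with probability at most $e^{-t}$ (Bernstein).
- **(C)** An average of $M$ i.i.d. variables in $[0,R]$ of mean $V$ is at most $V/2$ with probability at most $\exp(-MV/(8R))$ (Chernoff).

Let $C$ be a large absolute constant, and put
$$L=\ln\frac1{\epsilon\delta},\quad u=1+\frac\eta\epsilon,\quad n=\Big\lceil\frac{CkuL}{\alpha^2}\Big\rceil,\quad q=\frac{(1-\eta)^k}{3}e^{-\alpha^2\eta k/u},\quad M=\Big\lceil\frac{Ck^2L}{\alpha^2q}\Big\rceil.$$
Note that $\eta/u\le\min\{\eta,\epsilon\}$ and $1/q\le3(1-\eta)^{-(1+\alpha^2)k}$.

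Draw a pool of $n$ noisy examples. The committee $S_1,\dots,S_M$ consists of independent, uniformly random, ordered $k$-tuples of distinct pool members. Let $G$ be the unknown set of indices $i$ for which all labels in $S_i$ are correct. For a probability vector $\pi$ on the committee, define
$$f_G(x)=\frac1{|G|}\sum_{i\in G}P(S_i,x),\qquad \ell(x)=\Big(1-\frac{2c(x)f_G(x)}\alpha\Big)_+,\qquad K(\pi)=\frac1{|G|}\sum_{i\in G}\ln\frac1{|G|\pi_i}.$$

**Lemma 1** *Let $P$ be $(\alpha,\epsilon)$-early. With probability at least $1-\delta/2$ the following all hold.*

*(a) $|G|\ge qM/2$. Hence the uniform $\pi$ has $K(\pi)\le\ln6+3\eta k$.*

*(b) $E_x[\ell(x)]\le0.3\epsilon$.*

*(c) Suppose $h$ is fixed in advance and $\mathrm{err}(h)\le2\epsilon$. Let $\kappa_i$ count the labels of $S_i$ that disagree with $h$, and let $\pi_i\propto\epsilon^{\kappa_i}$. Then $K(\pi)\le8(\epsilon k+1)L$.*

**Proof:** We discard five events of probability at most $e^{-4L}\le\delta/128$ each, and one of probability at most $\delta/4$.

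(a) Apply (B) with $a=\alpha^2/(16u)$ and $t=4L$ to the number $n_e$ of flipped labels. Since $n/(n-k)\le1+a$, we get
$$\frac{n_e}{n-k}\le\eta+z,\qquad z=3a\eta+\frac1{4k}\le\frac{11}{32}.$$
In particular the pool has $n_c\ge n/8$ clean examples. A random tuple is clean with probability at least
$$(1-\eta-z)^k\ge(1-\eta)^k(1-2z)^k\ge(1-\eta)^ke^{-4zk}\ge q.$$
Now (C) gives $|G|\ge qM/2$. The uniform prior has $K\le\ln(2/q)\le\ln6+3\eta k$.

(b) Condition on the positions of the flips and on $G$. The clean pool members are i.i.d. clean examples, and the $S_i$ with $i\in G$ are independent uniform tuples of them. Let $\zeta(x)=|f_G(x)-f(x)|$ and $N=CL/(16\alpha^2)$. Both $\lfloor n_c/k\rfloor$ and $|G|$ are at least $N$. By (H) and Hoeffding's inequality, $\Pr[\zeta(x)\ge t]\le4e^{-Nt^2/8}$ for every $x$. Integrating,
$$E\Big(\zeta(x)-\frac\alpha{20}\Big)_+\le\frac{640}{N\alpha}e^{-N\alpha^2/3200}\le\frac{\alpha\epsilon\delta}{320}.$$
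Since $cf\ge0$ almost surely,
$$\ell(x)\le1.1\cdot\mathbf 1[c(x)f(x)<\alpha]+\frac2\alpha\Big(\zeta(x)-\frac\alpha{20}\Big)_+ .$$
The first term has mean at most $0.275\epsilon$ over $x$. By Markov's inequality, the second has mean at most $\epsilon/40$ over $x$, except with probability $\delta/4$.

(c) Under the same conditioning, (B) shows that $h$ errs on at most $4\epsilon n_c+8L$ clean pool members. A uniform clean tuple therefore has at most $4\epsilon k+1$ disagreements in expectation. By Hoeffding's inequality, the average of $\kappa_i$ over $G$ is at most $4\epsilon k+2$.

Now remove the conditioning. A noisy label agrees with $h$ with probability at most $1-\eta$, so
$$E[\epsilon^{\kappa_i}]\le(1-\eta+\epsilon)^k\le(1-\eta)^ke^{2\epsilon k}.$$
Markov's inequality gives $\sum_i\epsilon^{\kappa_i}\le M(1-\eta)^ke^{2\epsilon k+4L}$. The factor $(1-\eta)^k$ cancels against the bound on $|G|$, and
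$$K(\pi)\le\ln6+3\epsilon k+4L+(4\epsilon k+2)\ln\frac1\epsilon\le8(\epsilon k+1)L.\qquad\square$$

We next learn weights that compete with $f_G$. Start from $w_1=\pi$. In round $t$ let
$$W_t=\sum_iw_{t,i},\qquad f_t=\frac1{W_t}\sum_iw_{t,i}P(S_i,\cdot),\qquad h_t=\mathrm{sign}(f_t),$$
with $\mathrm{sign}(0)=1$. Draw a fresh example $(x_t,y_t)$, compute a multiplier $r_t$ from it and from $f_t$, and set
$$w_{t+1,i}=w_{t,i}\,\big(1+\lambda r_tP(S_i,x_t)\big).$$
Write $E_t$ for expectation conditioned on everything before round $t$.

**Lemma 2** *Fix the committee, with $G$ nonempty, and suppose that always $\lambda|r_t|\le1/2$. With probability at least $1-\delta/2$,*
$$\sum_{t\le T}E_t\big[r_t\,(f_G-f_t)(x_t)\big]\le\frac{K(\pi)+2\ln(4/\delta)}\lambda+4\lambda\sum_{t\le T}E_t[r_t^2].\tag{2}$$

**Proof:** We have $E_tW_{t+1}\le W_t\exp(\lambda E_t[r_tf_t(x_t)])$. By Markov's inequality for the resulting supermartingale, except with probability $\delta/4$,
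$$\ln W_{T+1}\le\lambda\sum_tE_t[r_tf_t(x_t)]+\ln(4/\delta).$$

Let $A_t=\lambda r_tf_G(x_t)-\lambda^2r_t^2$. Keep only the weights in $G$, apply Jensen's inequality, and use $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$. This gives $\ln W_{T+1}\ge-K(\pi)+\sum_tA_t$.

Finally $|A_t|\le\frac32\lambda|r_t|<1$, so $E_te^{-A_t}\le\exp(-E_tA_t+E_tA_t^2)$. Hence, except with probability $\delta/4$,
$$\sum_tA_t\ge\sum_t\Big(\lambda E_t[r_tf_G(x_t)]-\tfrac{13}4\lambda^2E_t[r_t^2]\Big)-\ln(4/\delta).$$
The three inequalities imply (2). $\square$

## 3 Noise Tolerance

### 3.1 Halving the error

**Lemma 3** *Let $P$ be $(\alpha,\epsilon)$-early. Under classification noise, error $\epsilon$ can be reached with probability $1-\delta$ from*
$$O\left(\frac{(k+1/\epsilon)(1+\eta/\epsilon)}{\alpha^2\rho^2}\log\frac1{\epsilon\delta}\right)\tag{3}$$
*examples. Training and evaluation take $(1-\eta)^{-(1+\alpha^2)k}\mathrm{poly}(k,\frac1\alpha,\frac1\rho,\frac1\epsilon,\log\frac1\delta)$ steps.*

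**Proof:** Assume first that either $\eta\le2\epsilon$, or we already hold a hypothesis of error at most $2\epsilon$. Use the prior of Lemma 1(a) in the first case and that of Lemma 1(c) in the second. On the event of Lemma 1, both satisfy $K(\pi)\le K_0:=8(\epsilon k+1)L$. Run the update with
$$r_t=\frac{y_t}\rho-h_t(x_t),\qquad\lambda=\frac{\alpha\epsilon\rho^2}{320(\epsilon+\eta)},\qquad T=\Big\lceil\frac{10(K_0+2\ln(4/\delta))}{\alpha\lambda\epsilon}\Big\rceil.$$
Since $|r_t|\le2/\rho$, Lemma 2 applies.

Given $x_t$, the mean of $r_t$ is $c(x_t)-h_t(x_t)$. Where $h_t\ne c$ we have $cf_t\le0$, and everywhere $cf_G\ge\frac\alpha2(1-\ell)$. Therefore
$$E_t[r_t(f_G-f_t)(x_t)]\ge\alpha\,(\mathrm{err}(h_t)-0.3\epsilon).$$
Also
$$E_t[r_t^2]=\rho^{-2}-1+4\,\mathrm{err}(h_t)\le4\eta/\rho^2+4\,\mathrm{err}(h_t).$$
Let $\bar e$ be the average of $\mathrm{err}(h_t)$ over $t\le T$. Dividing (2) by $\alpha T$ gives
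$$\bar e-0.3\epsilon\le0.1\epsilon+0.05\epsilon+0.05\bar e,$$
so $\bar e\le\epsilon/2$. The majority of $h_1,\dots,h_T$ has error at most $2\bar e\le\epsilon$. This stage uses $n+T$ examples, which is within (3), and $O(M(T+k))$ steps apart from evaluating the previous hypothesis on the pool.

In general, let $J\ge0$ be least with $\eta\le2^{J+1}\epsilon$. Run the stage for $j=J,\dots,0$ on fresh examples, with accuracy $\epsilon_j=2^j\epsilon$ and confidence $\delta_j=2^{-j-1}\delta$. Each stage passes its hypothesis to the next. The predictor is $(\alpha,\epsilon_j)$-early for each $j$, and $\epsilon_j\delta_j=\epsilon\delta/2$ throughout. For $j\ge1$ we have $\epsilon_j<\eta<1/2$, so $1+\eta/\epsilon_j\le2\eta/\epsilon_j$. The sample sizes thus sum geometrically to (3). $\square$

### 3.2 Recovering the clean vote

Bound (3) is polynomial in $1/\epsilon$. Below error $1/k$ we change method.

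**Lemma 4** *Suppose we are given $h$ with $\mathrm{err}(h)\le1/k$, and a $[-1,1]$-valued function $\phi$ of $k$ labeled examples. Let $F$ be the expectation of $\phi$ on clean examples, and let $\beta\le 1/2$. With probability $1-\beta$ we can estimate $F$ within $3\alpha/4$, using*
$$O\left(\frac{k(1+\eta k)}{\alpha^2\rho^2}\log\frac{k}\beta\right)$$
*noisy examples and $(1-\eta)^{-k}\mathrm{poly}(k,\frac1\alpha,\frac1\rho,\log\frac1\beta)$ steps, where a call to $\phi$ or $h$ is one step.*

**Proof:** The symbols $L,n,M$ are redefined in this proof.

*Blocks.* Group the examples into blocks of size $b=\min\{k,\max\{1,\lfloor1/(4\eta)\rfloor\}\}$, with $b=k$ if $\eta=0$. Let $s=\lceil k/b\rceil$ and $p=(1-\eta)^b$. Then
$$s\le1+8\eta k,\qquad sb\le2k,\qquad p\ge\tfrac12,\qquad p^{s-1}\ge(1-\eta)^k,\qquad\rho^{-b}\le2/\rho.$$
View $\phi$ as a function of $s$ blocks that ignores the surplus examples. Let $\mu(g)$ denote the mean of a function $g$ on a clean block. Put
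$$L=\ln\frac{50s}\beta,\quad\tau=\frac\alpha{80s},\quad n=\Big\lceil\frac{64L}{\rho^2\tau^2}\Big\rceil,\quad\gamma=\tau p^{s-1},\quad M=\Big\lceil\frac{6(n\ln(5/\gamma)+L)}{\gamma\rho}\Big\rceil.$$
We draw $2n$ noisy blocks, which is within the stated sample size.

*An unbiased estimator.* In the first $n$ blocks, multiply each label by an independent sign $\xi$ that equals $-1$ with probability $\eta$. Let $Z_i'$ be the resulting blocks, and let $\sigma_i$ be the product of the signs used in block $i$. Define
$$\hat\mu(g)=\frac{\rho^{-b}}n\sum_i\sigma_ig(Z_i').$$
For a single label, $E[\xi\mathbf 1(\text{result correct})]=(1-\eta)^2-\eta^2=\rho$ and $E[\xi\mathbf 1(\text{result wrong})]=0$. Hence $E\hat\mu(g)=\mu(g)$.

*The program.* The other blocks $Z_1,\dots,Z_n$ form the pool. Let $\kappa_i=1$ if some label of $Z_i$ disagrees with $h$, and $\kappa_i=0$ otherwise. For $w\in\mathbb R^n$ write $w(g)=\sum_iw_ig(Z_i)$, and let
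$$\mathcal W=\Big\{w:\ 0\le w_i\le\frac1{pn},\quad\sum_iw_i\le1+\frac1s,\quad\sum_iw_i\kappa_i\le\frac3s\Big\}.$$

A *context* $\omega$ consists of a position $j\le s$ and pool indices $(i_l)_{l\ne j}$, with repetition allowed. Its test $g_\omega(Z)$ is the value of $\phi$ with $Z$ in position $j$ and $Z_{i_l}$ in each other position $l$. Put $\kappa(\omega)=\sum_{l\ne j}\kappa_{i_l}$ and
$$v_\omega(w)=\Big(|w(g_\omega)-\hat\mu(g_\omega)|-\tau\big(1+\kappa(\omega)\big)\Big)_+ .$$
Thus a test gets more slack the more its context disagrees with $h$. Let $V(w)$ be the average of $v_\omega(w)$ over all $sn^{s-1}$ contexts. Let $\hat V(w)$ be the average over $M$ independent uniform contexts.

The algorithm finds $\hat w\in\mathcal W$ that minimizes $\hat V$ within $\gamma$. It then estimates
$$\Phi(\hat w)=\sum_{i_1,\dots,i_s}\hat w_{i_1}\cdots\hat w_{i_s}\,\phi(Z_{i_1},\dots,Z_{i_s})$$
by sampling indices in proportion to $\hat w$. As $\|\hat w\|_1^s\le e$, a total of $O(L/\alpha^2)$ calls gives accuracy $\alpha/4$, except with probability $2e^{-L}$.

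On $\mathcal W$, each $v_\omega$ is convex, 1-Lipschitz in $\ell_1$, and at most $4/\rho$. The polytope $\mathcal W$ contains $[0,1/(sn)]^n$. So the ellipsoid method [12] finds $\hat w$ with $\mathrm{poly}(n,\log(1/\gamma))$ evaluations of $\hat V$ and a subgradient. Each costs $M\cdot\mathrm{poly}(n)$ steps, which gives the time bound. It remains to prove $|\Phi(\hat w)-F|\le\alpha/2$.

*Step 1: the clean blocks give a feasible point.* Let $w_i^*=1/(pn)$ if $Z_i$ is clean, and $w_i^*=0$ otherwise. Then $Ew^*(g)=\mu(g)$ for every fixed $g$. A clean block disagrees with $h$ with probability at most $b/k\le2/s$. By Hoeffding's inequality, except with probability $3e^{-L}$,
$$\big|\|w^*\|_1-1\big|\le\tau\qquad\text{and}\qquad\sum_iw_i^*\kappa_i\le\frac2s+\tau.$$
In that case $w^*\in\mathcal W$, and there are $n_c\ge n/4$ clean blocks.

Now $\Phi(w^*)$ is $\|w^*\|_1^s$ times the average of $\phi$ over all $s$-tuples of clean blocks. The first factor is within $2s\tau$ of 1. Dropping the tuples with repetitions changes the average by at most $s^2/n_c\le s\tau$. By (H), the remaining average is within $s\tau$ of $F$, except with probability $2e^{-L}$. So
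$$|\Phi(w^*)-F|\le4s\tau.\tag{4}$$

*Step 2: this point has a small objective value.* Fix a context $\omega$, and condition on the blocks that it names. Then $g_\omega$ and $\kappa(\omega)$ are fixed. The difference $\Delta=w^*(g_\omega)-\hat\mu(g_\omega)$ is a sum of independent terms whose squared ranges total at most $32/(n\rho^2)$. Only the named blocks contribute bias, so $|E\Delta|\le3s/n\le\tau/2$. For $t\ge\tau$, Hoeffding's inequality gives
$$\Pr[|\Delta|\ge t]\le2e^{-t^2n\rho^2/64}\le2e^{-Lt/\tau}.$$
Integrate from $\tau(1+\kappa(\omega))$, and use $L\ge\max\{1,\ln s\}$. The conditional mean of $v_\omega(w^*)$ is at most $2\tau e^{-L}s^{-\kappa(\omega)}$.

Whatever its instances are, a noisy block agrees with $h$ with probability at most $p$. So if $\omega$ names $\nu$ distinct blocks, then
$$E[s^{-\kappa(\omega)}]\le(p+1/s)^\nu\le e^2p^\nu .$$
In a uniform context each index repeats an earlier one with conditional probability at most $s/n$, and each repeat costs a factor $1/p\le2$. Since $n\ge s^2$, we get $E_\omega[p^\nu]\le p^{s-1}(1+s/n)^{s}\le e\,p^{s-1}$. Altogether $E\hat V(w^*)\le2e^3e^{-L}\gamma$. Thus, except with probability $2e^3e^{-L}$, we have $\hat V(w^*)\le\gamma$. Together with Step 1 this gives $\hat V(\hat w)\le2\gamma$.

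*Step 3: from sampled contexts to all contexts.* Fix all the blocks and signs. The set $\mathcal W$ contains a $\gamma$-net in $\ell_1$ of size at most $(5/\gamma)^n$. By (C), a net point with $V>6\gamma$ has $\hat V\le3\gamma$ with probability at most $e^{-M\gamma\rho/6}$. So, except with probability $e^{-L}$, every $w\in\mathcal W$ with $\hat V(w)\le2\gamma$ has $V(w)\le7\gamma$. This applies to both $\hat w$ and $w^*$.

*Step 4: the hybrid argument.* Replace $w^*$ by $\hat w$ one position at a time:
$$\Phi(\hat w)-\Phi(w^*)=\sum_\omega a_\omega\big(\hat w(g_\omega)-w^*(g_\omega)\big),\qquad a_\omega=\prod_{l<j}\hat w_{i_l}\prod_{l>j}w^*_{i_l}.$$
Each difference is at most $2\tau(1+\kappa(\omega))+v_\omega(\hat w)+v_\omega(w^*)$ in absolute value. The constraints of $\mathcal W$ give
$$\sum_\omega a_\omega\le es,\qquad\sum_\omega a_\omega\kappa(\omega)\le3es,\qquad a_\omega\le(pn)^{-(s-1)}.$$
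Consequently
$$|\Phi(\hat w)-\Phi(w^*)|\le8es\tau+sp^{-(s-1)}\big(V(\hat w)+V(w^*)\big)\le(8e+14)s\tau\le36s\tau.$$
With (4), $|\Phi(\hat w)-F|\le40s\tau=\alpha/2$. The failure probabilities total $(2e^3+8)e^{-L}\le\beta$. $\square$

**Proof of Theorem 1:** If $\epsilon\ge1/k$, then (3) is within (1), and Lemma 3 is the theorem.

Let $\epsilon<1/k$. Apply Lemma 3 with accuracy $\min\{1/2,1/k\}\ge\epsilon$ and confidence $\delta/2$ to obtain a rough hypothesis. Then draw and store one set of examples and random coins for Lemma 4, with $\beta=\epsilon\delta/4$. As $k<1/\epsilon$, both sample sizes are within (1). On input $x$, the final hypothesis runs Lemma 4 on the stored data with $\phi=P(\cdot,x)$, and returns the sign of the estimate.

Suppose the rough hypothesis has error at most $1/k$. For each $x$, the estimate misses $f(x)$ by more than $3\alpha/4$ with probability at most $\beta$. By Fubini's theorem and Markov's inequality, such $x$ have total mass at most $\epsilon/2$, except with probability $\delta/2$. Every other $x$ with $c(x)f(x)\ge\alpha$ is classified correctly. The error is at most $\epsilon/2+\epsilon/4$. $\square$

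### 3.3 Massart noise

**Proof of Theorem 2:** Generate the noise as follows. Each example is *protected* with probability $1-\eta$, independently of its instance. An unprotected label is flipped with probability $\eta(x)/\eta$. Parts (a) and (b) of Lemma 1 hold, with the same proof, when $G$ is the set of fully protected tuples.

Let $\theta=\alpha/2$. Run the update from the uniform prior with the multiplier of [8],
$$r_t=\frac{y_t-\rho h_t(x_t)}{|f_t(x_t)|+\theta},\qquad|r_t|\le\frac4\alpha.$$
Fix $x$, put $\rho_x=1-2\eta(x)\ge\rho$, and recall that $cf_G\ge\theta(1-\ell)$. The mean of $r_t(f_G-f_t)$ given $x_t=x$ is
$$(\rho_x-\rho)\frac{cf_G-|f_t|}{|f_t|+\theta}\ge\rho-\rho_x-\ell\qquad\text{if }h_t=c,$$
$$(\rho_x+\rho)\frac{cf_G+|f_t|}{|f_t|+\theta}\ge\rho+\rho_x-2\ell\qquad\text{if }h_t\ne c.$$
In both cases it is at least $\rho-E[yh_t(x)\mid x]-2\ell(x)$. Therefore
$$E_t[r_t(f_G-f_t)(x_t)]\ge2\big(\Pr[h_t(x)\ne y]-\eta\big)-0.6\epsilon.$$

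Take $\lambda=\alpha^2\epsilon/320$ and $T=\lceil5(\ln6+3\eta k+2\ln(4/\delta))/(\lambda\epsilon)\rceil$. The right side of (2) is then at most $0.4\epsilon T$, so some $h_t$ has $\Pr[h_t(x)\ne y]\le\eta+\epsilon/2$. Choose the best $h_t$ on $O(\epsilon^{-2}\log(T/\delta))$ fresh examples, which loses at most $\epsilon/2$ with probability $1-\delta$. Running the whole procedure with $\delta/2$ in place of $\delta$ gives the theorem. $\square$

## 4 Applications for Linear Separators, and Lower Bounds

Let $X$ consist of $k$ copies of the unit sphere in $\mathbb R^n$, $n\ge3$, with the uniform distribution. A target is given by unit vectors $v_1,\dots,v_k$, and labels a point $x$ of copy $j$ by $\mathrm{sign}(v_j\cdot x)$. The predictor finds the first example $(z,y)$ in the same copy as $x$ and applies the rule $y\,\mathrm{sign}(z\cdot x)$ of [11]. If there is no such example it returns 0.

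A suitable example exists with probability at least $1/2$. The rule has mean $\frac2\pi\arcsin(v_j\cdot x)$, so $c(x)f(x)\ge|v_j\cdot x|/\pi$. The density of $v_j\cdot x$ is at most $\sqrt n/2$, and hence
$$\Pr[cf<\alpha]\le\pi\alpha\sqrt n.\tag{5}$$
At fixed accuracy and confidence, Theorem 1 therefore learns this class from $O(kn/\rho^2)$ examples. We show that no learner does better.

**Proof of Theorem 3:** (i) Take $n=\lfloor(\epsilon/(4\pi\alpha))^2\rfloor$, which is at least 32 when $a$ is small. By (5) the predictor is $(\alpha,\epsilon)$-early.

By the Gilbert–Varshamov bound, $\{-1,1\}^{kn}$ contains at least $e^{kn/8}$ words at pairwise relative distance at least $1/4$. Cut each word into $k$ pieces and normalize them to obtain a target. Two pieces at relative distance $t$ make an angle $2\arcsin\sqrt t\ge2t$, so their separators disagree with probability at least $2t/\pi$. Distinct targets thus disagree with probability at least $1/(2\pi)>2\epsilon$, and a hypothesis of error $\epsilon$ identifies the target.

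For a uniformly chosen target, each example carries at most $\ln2-H(\eta)\le\rho^2$ nats of information, where $H$ is the binary entropy. By Fano's inequality, success with probability $1/2$ from $m$ examples requires $m\rho^2\ge kn/16-\ln2\ge kn/32$.

(ii) Suppose the learner uses at most $m$ examples and $Q$ calls. Let $\mathcal D$ be uniform on $N$ points, and let $c$ be a uniformly random function. Define $P(S,x)=c(x)$ if $S$ consists of $k$ distinct, correctly labeled instances, and $P(S,x)=0$ otherwise. For large $N$ we have $cf\ge1/2$ everywhere, so $P$ is $(\alpha,\epsilon)$-early.

Run the learner, and evaluate its hypothesis at a random $x$, answering all of its first $Q$ calls by 0. Except with probability $(m+1)^2/N$, the point $x$ and the $m$ instances are distinct. In that case, given everything the learner has seen, the values of $c$ are independent, each takes either sign with probability at most $1-\eta$, and $c(x)$ is uniform. So each call has a nonzero true answer with probability at most $(1-\eta)^k$.

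The true run agrees with this run until such a call is made. Its expected error is therefore at least
$$\tfrac12-Q(1-\eta)^k-(m+1)^2/N.$$
That expected error is at most $\epsilon+\delta\le1/4$. Letting $N\to\infty$ gives the claim. $\square$

## 5 Conclusions and Further Research

Every early predictor can be made tolerant to classification noise, with no symmetry assumption. The rarity of clean $k$-tuples has to be paid for in computation, while the number of examples stays polynomial in $k$.

The sample size is shown to be optimal only at fixed accuracy and confidence. For small $\epsilon$ we do not know whether an equally fast learner can avoid the factor $1+\eta\min\{k,1/\epsilon\}$ in (1), which is $O(\log d)$ in the setting of [11].

Lemma 4 itself cannot avoid this factor. Let $\alpha\le1/32$, and label each point of a huge uniform domain $-1$ independently, with probability either $1/(4k)$ or $(1+32\alpha)/(4k)$. Take $h\equiv1$, and let $\phi$ indicate that all $k$ labels are $+1$. As the domain grows, the two values of $F$ differ by at least $4\alpha-o(1)$. The two laws of a noisy label have relative entropy at most $128\alpha^2\rho^2/(\eta k^2)$. So estimating $F$ takes $\Omega(\eta k^2/(\alpha\rho)^2)$ examples, and any improvement must use more than a general estimator of the clean vote.

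Theorem 1 takes $\eta$ as known. If only an upper bound is known, let $m$ and $\rho$ be computed from that bound, and run the learner on the same $m$ examples for every rate in a grid of spacing $\delta/m$. For one grid point, the law of the sample is within total variation distance $\delta$ of the true law. The difference between the noisy losses of $h$ and $c$ has mean at least $\rho\,\mathrm{err}(h)$ and second moment $\mathrm{err}(h)$. By Bernstein's inequality, $O(\log(m/\delta)/(\epsilon\rho^2))$ further examples then select a hypothesis of error at most $2\epsilon$, with overall probability $1-3\delta$. It would be interesting to remove this additive term, and to extend the first phase to more than two labels.
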